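\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Vs}{V_{\mathrm{sand}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Riemannian Newton Inference without a Limiting Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a central limit theorem for averaged inexact Newton iterates on a
manifold in which the mean solver need not converge, vary slowly, or be
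invertible. It may follow any stable schedule that is independent of the
observations. It may also depend on sufficiently old observations, provided
the overall variance is determined early. The main theorem of Chang, Hu,
Jiang and Qiao is the case of a constant schedule. The required delay is
sharp, including its constant. The covariance contains a third term, which
vanishes both for fresh solves and for slowly varying gains, and a one-pass
recursion estimates the whole covariance even when it has no limit. We
characterize the schedules that attain the sandwich covariance. We also show
that a relative solver error $\vartheta$ costs at most the sharp factor
$(1-\vartheta^2)^{-1}$ under every schedule. Applications include cyclic,
reshuffled and reused sketches, and centered residual adaptive solvers.
\end{abstract}

\section{Introduction}
An online Newton method solves a linear system at every observation, usually
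only approximately. \citet{CHJQ} determine the effect of this approximation
on the Polyak--Ruppert average of a manifold-valued parameter. Their main
theorem concerns solvers whose conditional mean can be replaced by one
deterministic operator $\bar P$, and there solver randomness inflates the
covariance. A separate theorem concerns slowly varying predictable gains,
which leave the covariance unchanged.

Many implementations belong to neither class. A sketch may be kept for a long
stretch so that its factorization can be reused. Blocks of coordinates may be
visited in turn, and the inner budget may follow the available computing time.
With step size $\eta_k$, the iterate forgets its past in about $1/\eta_k$
steps. A solver that changes on this scale is too slow to be replaced by its
mean and too fast to cancel.

We replace the limiting drift by a sequence of operators $A_k$, called a
schedule, and its inverse by
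\begin{equation}\label{eq:K}
 K_k=\sum_{j>k}\eta_j(I-\eta_{j-1}A_{j-1})\cdots(I-\eta_{k+1}A_{k+1}).
\end{equation}
Let $H$ be the population derivative, $S$ the score covariance at the target,
and $\Vs=H^{-1}S(H^{-1})^*$. For a linear solver, the covariance that
standardizes the average is
\begin{equation}\label{eq:three}
 V_n=\Vs+\frac1n\sum_{k\le n}K_kW_kK_k^*
 +\frac1n\sum_{k\le n}(K_kA_k-I)\Vs(K_kA_k-I)^*+o_p(1),
\end{equation}
where $W_k$ is the variance due to fresh randomization. A constant schedule
$A$ has $K_k=A^{-1}$, and the first two terms then give the formula of
\citet{CHJQ}. The third term is the cost of changing the solver over time. It
can be arbitrarily large for a deterministic solver.

The weight $K_k$ depends on future solvers, which may depend on the $k$th
observation. The influence sum is therefore not a martingale in general. We
find the delay in the use of observations that restores a martingale
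approximation, and show that a shorter delay can destroy root-$n$ consistency.
A pathwise argument derives the state, geometric and averaging conditions from
second moment bounds on the inputs. It requires neither an invariant basin nor
a one step Lyapunov inequality, which is unavailable for singular gains.

\subsection{Related work}
For constant drift, weighted sums of transition matrices such as \eqref{eq:K}
go back to \citet{PJ}. \citet{TFBJ} carry averaging to manifolds, and
\citet{GJN} and \citet{CHL} give inference procedures for averaged Riemannian
stochastic gradients. \citet{DRDN} prove a functional limit theorem for
averaged Newton iterates with fresh accelerated sketches. \citet{WYN} remove
the resulting inflation by modifying the algorithm to use averaged gradients.
The Markovian theory of \citet{Fort} and \citet{BCDKM} allows seeds driven by
an ergodic chain. In all these results the linearized drift is averaged to a
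single matrix.

The closest result without a limiting gain is that of \citet{AH}. With
$\eta_k\asymp k^{-\alpha}$, they obtain the sandwich law when the gain
increments are $O(k^{-\nu})$ and $\nu>(1+\alpha)/2$. We recover this threshold
for predictable gains in a spectral band. For gains independent of the data we
show that asymptotic normality needs no threshold, and that the threshold for
the sandwich covariance is $\nu>\alpha$.

The geometric setting and its chart expansions are taken from \citet{CHJQ}.
Stability through persistent excitation is classical in adaptive
identification \citep{Anderson}. Our localization combines the time windows of
the ODE method \citep{KC} with a discrete form of the inequality of
\citet{Young} and a variational Rademacher--Menshov bound \citep{LL}.

Section~\ref{sec:method} describes the procedure, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:examples} gives exact examples.
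Appendix~\ref{app:proofs} contains the proofs.

\section{Averaged Newton inference under a schedule}\label{sec:method}
Let $x_\star$ be a root of a population field on a $d$-dimensional Riemannian
manifold. Let $E$ be the tangent space at $x_\star$ and $R$ a $C^2$
retraction. Fix a neighborhood $U$ of $x_\star$ whose compact closure lies in
a common domain of the inverse retractions and of a smooth orthonormal frame.
The frame identifies the tangent spaces over $U$ with $E$. All vectors and
operators are written in these coordinates, which can be computed without
knowing $x_\star$. The recursion is
\[
 x_{k+1}=R_{x_k}(-\eta_kD_k),\qquad \eta_k=\eta_0k^{-\alpha},\quad
 \alpha\in(1/2,1),\quad k\ge1.
\]
Here $x_k$ is $\F_{k-1}$-measurable and the implemented direction $D_k$ is
$\F_k$-measurable. The $\F_k$ form a filtration of countably generated
$\sigma$-fields on a standard Borel space. Seeds independent of the
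observations may all be placed in $\F_0$.

Put $u_k=R_{x_\star}^{-1}(x_k)$. For an anchor $a\in U$, the anchor average is
$\bar x_n=R_a\{n^{-1}\sum_{k\le n}R_a^{-1}(x_k)\}$. Chart and frame
coordinates are set to zero when $x_k\notin U$. A star denotes an adjoint and
$\norm{\cdot}_2$ the $L^2$ norm.

A schedule is a sequence of random operators $A_k:E\to E$. Write
\[
 t_k=\sum_{i<k}\eta_i,\qquad
 \Phi_{j,k}=(I-\eta_{j-1}A_{j-1})\cdots(I-\eta_kA_k),\qquad \Phi_{k,k}=I,
\]
so that $K_k=\sum_{j>k}\eta_j\Phi_{j,k+1}$ for $k\ge0$. The schedule is
\emph{stable} if, for deterministic $C_0,\lambda>0$,
\begin{equation}\label{eq:stable}
 \norm{A_k}\le C_0,\qquad \norm{\Phi_{j,k}}\le C_0e^{-\lambda(t_j-t_k)}
 \quad(j\ge k).
\end{equation}
Every individual $A_k$ may be singular.

Although $K_k$ looks ahead, the covariance can be tracked forward in time. Let
$\widehat A_k$ be an observable substitute for $A_k$. For a linear solver
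$P_k$ and a derivative estimate $\widehat H_k$, we use
$\widehat A_k=P_k\widehat H_k$. Starting from $\Sigma_1=0$ on $E\oplus E$,
update
\begin{equation}\label{eq:track}
 \Sigma_{k+1}=F_k\Sigma_kF_k^*
 +\begin{pmatrix}\eta_k^2D_kD_k^*&0\\0&0\end{pmatrix},\qquad
 F_k=\begin{pmatrix}I-\eta_k\widehat A_k&0\\ I&I\end{pmatrix}.
\end{equation}
The estimate $\widehat V_n$ is the lower right block of $\Sigma_{n+1}/n$. It
uses $O(d^2)$ memory.

\section{Gaussian approximation and one-pass inference}\label{sec:theory}
\subsection{Conditions and main theorem}
Given a schedule and a square integrable martingale difference sequence
$\zeta_k$, define the remainder $\rho_k$ by
\begin{equation}\label{eq:rec}
 u_{k+1}=u_k-\eta_k(A_ku_k+\zeta_k+\rho_k).
\end{equation}
With $Q_k=\E(\zeta_k\zeta_k^*\mid\F_{k-1})$, put
\[
 M_n=\frac1{\sqrt n}\sum_{k\le n}K_k\zeta_k,\qquad
 b_n=\frac1{\sqrt n}\sum_{k\le n}K_k\rho_k,\qquad
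 V_n=\frac1n\sum_{k\le n}K_kQ_kK_k^*.
\]

\begin{assumption}[Noise]\label{a:noise}
We have $n^{-1}\sum_{k\le n}\operatorname{tr}Q_k=O_p(1)$ and, for every
$\epsilon>0$,
\[
 \frac1n\sum_{k\le n}\E\bigl(\norm{\zeta_k}^2
 \mathbf 1\{\norm{\zeta_k}>\epsilon\sqrt n\}\mid\F_{k-1}\bigr)\pto0.
\]
\end{assumption}

\begin{assumption}[Schedule]\label{a:schedule}
The schedule is stable and is of one of two kinds.

\emph{Exogenous:} every $A_k$ is $\F_0$-measurable.

\emph{Delayed:} $\sup_k\norm{\zeta_k}_2<\infty$, and there is a constant $c$
with $c\lambda>(1-\alpha)/2$ such that $A_j$ is $\F_{k-1}$-measurable whenever
$t_j\le t_k+c\log k$.
\end{assumption}

\begin{assumption}[State and average]\label{a:state}
The iterates and the reported average satisfy
\[
 n^\alpha\norm{u_{n+1}}+\sum_{k\le n}k^{\alpha-1}\norm{u_k}=o_p(\sqrt n),
 \qquad
 R_{x_\star}^{-1}(\bar x_n)=\frac1n\sum_{k\le n}u_k+o_p(n^{-1/2}).
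\]
\end{assumption}

A delayed $A_k$ may depend in any way on all but the latest
$O(k^\alpha\log k)$ observations.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:noise}--\ref{a:state},
\begin{equation}\label{eq:rep}
 X_n:=\sqrt n\,R_{x_\star}^{-1}(\bar x_n)+b_n=-M_n+o_p(1),\qquad M_n=O_p(1).
\end{equation}
Suppose further that
\begin{equation}\label{eq:early}
 V_n-V_n^\circ\pto0\quad\text{for some deterministic $m_n=o(n)$ and
 $\F_{m_n}$-measurable $V_n^\circ$.}
\end{equation}
Let $Z$ be an independent standard normal vector. Then, for every bounded
continuous $f$,
\begin{equation}\label{eq:clt}
 \E f(X_n,V_n)-\E f(V_n^{1/2}Z,V_n)\longrightarrow0.
\end{equation}
In particular, $V_n^{-1/2}X_n\dto N(0,I)$ if $V_n^{-1}=O_p(1)$, and
$X_n\dto N(0,V)$ if $V_n\pto V$ for a deterministic $V$.
\end{theorem}

Condition \eqref{eq:early} holds if $V_n$ converges in probability, even to a
random limit. It also holds, with no convergence at all, if the schedule is
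exogenous and $Q_k$ is $\F_0$-measurable up to an error whose norm vanishes in
Ces\`aro mean.

\paragraph{The constant schedule.}
Theorem~3.1 of \citet{CHJQ} is a special case. After a shift of the iterate
index, their reduced recursion is \eqref{eq:rec} with $A_k=A=\bar PH$ positive
stable and $\zeta_k$ the sum of their leading and secondary martingale terms.
Their hypotheses give Assumption~\ref{a:noise}, $n^{-1}\sum Q_k\pto Q$ and
$n^{-1/2}\sum\rho_k\pto b$. Their averaging condition and their assumed rate
$\E\norm{u_k}^2=O(\eta_k)$ give Assumption~\ref{a:state}. Since $K_k=A^{-1}$,
we obtain their representation and their limit
$N\{-A^{-1}b,A^{-1}Q(A^{-1})^*\}$.

\paragraph{Conditions on the inputs.}
Assumption~\ref{a:state} and the term $b_n$ involve the trajectory. The next
theorem controls both for every stable schedule.

\begin{assumption}\label{a:input}
We have $\sup_k\norm{\zeta_k}_2<\infty$ and, on $\{x_k\in U\}$,
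\[
 D_k=(A_k+J_k)u_k+\zeta_k+\beta_k+O(\norm{u_k}^{1+\gamma}),
\]
where the implied constant is deterministic, $\gamma\in(0,1]$ and
$\alpha(1+\gamma)>1$. For some $\delta>(1-\alpha)/2$ and all
$1\le\ell\le k^\alpha$,
\begin{equation}\label{eq:block}
 \Bigl\lVert\sum_{i=k}^{k+\ell-1}\beta_i\Bigr\rVert_2\le C\ell^{1/2},\qquad
 \Bigl\lVert\sum_{i=k}^{k+\ell-1}J_i\Bigr\rVert_2\le C\ell^{1-\delta/\alpha}.
\end{equation}
\end{assumption}

The rates $\norm{\beta_k}_2^2=O(\eta_k)$ and $\norm{J_k}_2=O(k^{-\delta})$ used
by \citet{CHJQ} imply \eqref{eq:block}. However, $J_k$ need not be small. For
example, a bounded centered function of a fixed number of the latest
independent observations satisfies \eqref{eq:block} with $\delta=\alpha/2$.

\begin{theorem}\label{t:input}
Suppose \eqref{eq:stable} and Assumption~\ref{a:input} hold. There is a
deterministic neighborhood $U_\star$ of $x_\star$ such that $x_k\to x_\star$
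almost surely on
$\Omega_\star=\{x_k\in U_\star\text{ infinitely often}\}$. If
$\PP(\Omega_\star)=1$, then Assumption~\ref{a:state} holds for the anchor
average, and
\[
 b_n=\frac1{\sqrt n}\sum_{k\le n}K_k\beta_k+o_p(1).
\]
\end{theorem}

We have $\PP(\Omega_\star)=1$ if $x_k\pto x_\star$, or if the trajectory is
confined to a small enough basin. From now on $\bar x_n$ is the anchor average.

\subsection{Covariance tracking and Wald regions}
\begin{theorem}\label{t:cov}
Suppose Assumptions~\ref{a:noise}, \ref{a:schedule} and \ref{a:input} hold,
$\PP(\Omega_\star)=1$, and $n^{-1}\sum_{k\le n}\norm{\beta_k}^2\pto0$. Suppose
that, almost surely,
\begin{equation}\label{eq:Ahat}
 \sup_k\norm{\widehat A_k}<\infty,\qquad
 \max_{0\le\ell\le k^\alpha}
 \Bigl\lVert\sum_{i=k}^{k+\ell}\eta_i(\widehat A_i-A_i)\Bigr\rVert\to0.
\end{equation}
Then $\widehat V_n-V_n\pto0$. If also \eqref{eq:early} holds, $b_n\pto0$ and
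$V_n^{-1}=O_p(1)$, then
\begin{equation}\label{eq:wald}
 n\bigl\langle R_{\bar x_n}^{-1}(x_\star),
 \widehat V_n^{-1}R_{\bar x_n}^{-1}(x_\star)\bigr\rangle\dto\chi^2_d.
\end{equation}
\end{theorem}

Inverting \eqref{eq:wald} gives Wald regions with asymptotically exact
coverage. The same recursion serves fresh, slow and intermediate solvers, so
the user does not have to identify the regime.

\subsection{Schedules and covariance inflation}
Suppose that, for operators $0\preceq W_k\preceq CI$,
\begin{equation}\label{eq:Q}
 \frac1n\sum_{k\le n}\norm{Q_k-A_k\Vs A_k^*-W_k}\pto0.
\end{equation}
We verify this for linear solvers below. The oscillation of the schedule over
one relaxation time is measured by
\[
 \omega_k=\sum_{j>k}\eta_je^{-\lambda(t_j-t_k)}\norm{A_j-A_k}.
\]

\begin{theorem}\label{t:infl}
Assume \eqref{eq:stable} and \eqref{eq:Q}.
\begin{enumerate}
\item[(i)] The decomposition \eqref{eq:three} holds. In particular,
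$V_n\succeq\Vs+o_p(1)$.
\item[(ii)] If $\Vs\succ0$, then $V_n\pto\Vs$ if and only if
$n^{-1}\sum_{k\le n}(\norm{W_k}+\omega_k)\pto0$.
\item[(iii)] If, for some $\vartheta\in[0,1)$ and all $k$,
\begin{equation}\label{eq:acc}
 (A_k-I)\Vs(A_k-I)^*+W_k\preceq\vartheta^2\Vs,
\end{equation}
then $V_n\preceq(1-\vartheta^2)^{-1}\Vs+o_p(1)$. This constant is attained.
\end{enumerate}
\end{theorem}

For a linear solver with mean $A_kH^{-1}$, the left side of \eqref{eq:acc} is
the covariance of its error, relative to the exact Newton direction, on the
target score. Part (iii) is thus a Kantorovich-type inequality that holds
however the errors are arranged in time. When $\Vs\succ0$, \eqref{eq:acc}
itself implies stability, since it gives $\norm{A_k-I}\le\vartheta$ in the norm
induced by $\Vs^{-1}$.

\subsection{Linear solvers and predictable gains}
Let the observations be i.i.d., and let $g_k(u)$ be the $k$th score at
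$R_{x_\star}(u)\in U$. Assume
\begin{equation}\label{eq:score}
 \E g_k(u)=Hu+O(\norm u^{1+\gamma}),\qquad
 \norm{g_k(u)-g_k(0)}_2\le C\norm u,
\end{equation}
with $H$ invertible and $\gamma$ as in Assumption~\ref{a:input}. Let
$\xi_k=g_k(0)$ have covariance $S$. Take $D_k=P_kg_k(u_k)$, where
$\norm{P_k}\le C$ and $g_k$ is independent of $\F_{k-1}\vee\sigma(P_k)$. Both
$P_k$ and $g_k$ are $\F_k$-measurable. Put $\Pi_k=\E(P_k\mid\F_{k-1})$ and
$\zeta_k=D_k-\E(D_k\mid\F_{k-1})$.

\begin{proposition}\label{p:linear}
Suppose $\norm{\Pi_kH-A_k}_2=O(k^{-\delta})$ with $\delta>(1-\alpha)/2$, for a
schedule satisfying Assumption~\ref{a:schedule}. Then
Assumption~\ref{a:input} holds with $\beta_k=0$. If $\PP(\Omega_\star)=1$, then
Assumption~\ref{a:noise} holds, \eqref{eq:Q} holds with
\[
 W_k=\E\{(P_k-\Pi_k)S(P_k-\Pi_k)^*\mid\F_{k-1}\},
\]
and $\widehat A_k=P_k\widehat H_k$ satisfies \eqref{eq:Ahat} whenever
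$\widehat H_k\to H$ almost surely.
\end{proposition}

\begin{corollary}\label{c:any}
Let $P_k=\mathcal K(B_k,s_k)$, where $\mathcal K$ is bounded and uniformly
Lipschitz in its first argument. Let $B_k$ be predictable with
$\norm{B_k-H}_2=O(k^{-\delta})$, $\delta>(1-\alpha)/2$, and let $(s_k)$ be any
$\F_0$-measurable sequence of seeds. Suppose $A_k=\mathcal K(H,s_k)H$ is
stable, $S\succ0$, $\PP(\Omega_\star)=1$, and $\widehat H_k\to H$ almost
surely. Then
\[
 \sqrt n\,\widehat V_n^{-1/2}R_{x_\star}^{-1}(\bar x_n)\dto N(0,I),
\]
and \eqref{eq:wald} holds. Stability holds if $H\succ0$,
$\mathcal K(H,s)\succeq0$, and there are constants $T,\epsilon,k_0>0$ such that
\[
 \sum_{k\le i<j}\eta_i\mathcal K(H,s_i)\succeq\epsilon I
 \qquad\text{whenever }k\ge k_0\text{ and }t_j-t_k\ge T.
\]
\end{corollary}

For the rank one solver $\mathcal K(B,s)=ss^*/\langle s,Bs\rangle$ of
\citet{GR}, with $B$ in a positive spectral band, this covers cyclic and
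reshuffled sweeps through a basis. It also covers sweeps in which each sketch
is held for a number of steps of order $1/\eta_k$.

\paragraph{Variation thresholds.}
Let $H\succ0$, and let $P_k=\Pi_k$ be predictable and self-adjoint with
spectrum in a fixed positive interval. Then $W_k=0$, and every schedule formed
from the operators $P_iH$ is stable with a common $\lambda$. Suppose
$\norm{P_{k+1}-P_k}_2=O(k^{-\nu})$.

If the gains are exogenous or delayed, take $A_k=P_kH$. For $\nu>\alpha$ we have
$\E\omega_k\to0$, so Theorems~\ref{t:main} and~\ref{t:infl}(ii) give the
sandwich law. At $\nu=\alpha$ the criterion in (ii) fails for
$A_k=(2+\sin t_k)I$.

For general predictable gains, choose $c$ as in Assumption~\ref{a:schedule} and
take $A_k=P_{m(k)}H$, where
\begin{equation}\label{eq:lag}
 m(k)=\min\{i:t_k\le t_i+c\log i\}.
\end{equation}
This schedule is delayed, and $\norm{P_kH-A_k}_2=O(k^{\alpha-\nu}\log k)$. When
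$\nu>(1+\alpha)/2$, Proposition~\ref{p:linear} applies and again
$\E\omega_k\to0$. This is the threshold of \citet{AH}. The gap between the two
thresholds is the cost of letting the gain react to recent observations.

\subsection{Residual adaptive solvers}
Truncated conjugate gradients, greedy coordinate rules and tolerance based
stopping are nonlinear, and often discontinuous, in the right hand side.
\citet{CHJQ} leave such solvers for future work. Let $D_k=\Sol_k(g_k(u_k))$,
where $\Sol_k$ is an $\F_{k-1}$-measurable Borel map with
$\norm{\Sol_k(g)}\le C\norm g$, and $g_k$ is independent of $\F_{k-1}$. Keep
$\zeta_k=D_k-\E(D_k\mid\F_{k-1})$. Suppose $g_k(u)$ has a density $f_u$ such
that
\begin{equation}\label{eq:density}
 \int(1+\norm g^2)\,\bigl|f_u(g)-f_0(g)-\langle\dot f(g),u\rangle\bigr|\,dg
 \le C\norm u^{1+\gamma},
\end{equation}
where $(1+\norm g^2)(f_0+\norm{\dot f})$ is integrable.

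\begin{proposition}\label{p:nonlinear}
Suppose $\int\Sol_kf_0=0$, and that $A_k=\int\Sol_k\dot f^*$ satisfies
Assumption~\ref{a:schedule}. Then Assumption~\ref{a:input} holds with $J_k=0$
and $\beta_k=0$. If $\PP(\Omega_\star)=1$, then \eqref{eq:rep} holds with
$b_n\pto0$, and $Q_k=\int\Sol_k\Sol_k^*f_0+o(1)$ almost surely. In that case
the following also hold.
\begin{enumerate}
\item[(i)] The approximation \eqref{eq:clt} holds if all $\Sol_k$ are
$\F_0$-measurable, or if almost surely $\Sol_k(g)$ converges for almost every
$g$.
\item[(ii)] If $g_k(u)$ is normal with covariance $S\succ0$ and mean as in
\eqref{eq:score}, then \eqref{eq:Q} holds, and the left side of \eqref{eq:acc}
is the conditional covariance of $\Sol_k(\xi_k)-H^{-1}\xi_k$.
\end{enumerate}
\end{proposition}

No continuity of the solver is needed. The centering condition says that
$x_\star$ is a zero of the mean direction. It holds for every odd solver when
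the target score is symmetric.

\section{Exact examples}\label{sec:examples}
\subsection{A reused sketch}
On $\R^d$, let $g_k(u)=u+\xi_k$ with $S=I$. Sweep through the basis vectors
$e_i$, holding each for time $h>0$ on the clock $t_k$. Thus
$A_k=P_k=e_ie_i^*$ with $i\equiv\lfloor t_k/h\rfloor\pmod d$. The schedule is
deterministic and stable, so $u_k\to0$ in $L^2$ and Corollary~\ref{c:any}
applies.

The operator $K_k$ is diagonal. By Riemann approximation in \eqref{eq:K}, its
$i$th entry is $\kappa(t_k)+o(1)$. Here $\kappa$ is the periodic function with
$\kappa'=\kappa-1$ while coordinate $i$ is active and $\kappa'=-1$ otherwise.
At time $s$ before the end of an active period, $\kappa=1+Be^{-s}$, and
periodicity gives $B=(d-1)h/(1-e^{-h})$. Since $t_k$ is equidistributed modulo
$dh$, we obtain $V_n\to v(h)I$ with
\[
 v(h)=\frac1{dh}\int_0^h(1+Be^{-s})^2\,ds
 =d+\frac{(d-1)^2}{d}\Bigl(\frac h2\coth\frac h2-1\Bigr).
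\]
As $h\downarrow0$, this tends to the fresh sketch value $d$. For $d\ge2$ it
grows without bound in $h$.

This example lies outside the hypotheses of \citet{CHJQ}, and their two
covariance estimators converge here to $dI$ and $I$. The coverage of both
associated Wald regions tends to zero as $h\to\infty$. The estimator
\eqref{eq:track} gives the nominal limiting coverage for every $h$.

\subsection{Sharpness of the delay and of the rate}
\begin{proposition}\label{p:sharp}
On $\R^2$, let $\eta_0=1/2$ and $g_k(u)=u+\xi_k$, where
$u_1,\xi_1,\xi_2,\ldots$ are independent standard normal vectors. Let $v_k$ be
the first coordinate of $u_k$. For $c,\delta\ge0$ and $m(k)$ as in
\eqref{eq:lag}, use the gain
\[
 P_k=I+\epsilon_ke_2e_1^*,\qquad
 \epsilon_k=k^{-\delta}\operatorname{sign}(v_{m(k)}).
\]
If $c+\delta<(1-\alpha)/2$, then $\E\norm{u_k}^2=O(\eta_k)$ but
$\sqrt n\norm{\bar x_n}\pto\infty$.
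\end{proposition}

With $\delta=0$, the schedule $A_k=P_k$ has delay constant $c$ and zero
remainder. It is triangular, so it is stable for every $\lambda<1$. With $c=0$,
one can instead take $A_k=I$ and $\norm{J_k}=k^{-\delta}$. Hence the number
$(1-\alpha)/2$ cannot be lowered in Assumption~\ref{a:schedule} or in
Assumption~\ref{a:input}.

\subsection{A greedy solver below the sandwich covariance}
For non-Gaussian scores, a residual adaptive solver can reduce the covariance.
On $\R^d$, $d\ge2$, let $g_k(u)=u+\xi_k$ with $\xi_k$ uniform on $[-1,1]^d$.
Let $\Sol(g)=g_ie_i$, where $i$ maximizes $|g_i|$. Almost everywhere
$\Sol=\nabla\psi$ with $\psi(g)=\norm g_\infty^2/2$.

Let $g'$ denote the coordinates of $u+\xi_k$ other than the $i$th. Integration
in coordinate $i$ gives
\[
 \E\,\Sol(u+\xi_k)_i=\tfrac12\E\{\psi(u_i+1,g')-\psi(u_i-1,g')\}
 =u_i+O(\norm u^2).
\]
Indeed, the difference equals $2u_i$ outside an event of probability
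$O(\norm u)$, and is $O(|u_i|)$ on that event. The mean direction is therefore
the gradient of a convex function with unique minimizer zero, and $u_k\to0$
almost surely by \citet{RS}.

Theorems~\ref{t:main} and~\ref{t:input} apply with $A_k=I$ and
$Q_k\to d^{-1}\E\norm{\xi_1}_\infty^2I=I/(d+2)$. One greedy coordinate step thus
has limiting covariance $I/(d+2)$, against $I/3$ for exact Newton.

\section{Concluding remarks}
Inference for an averaged Newton method does not require the solver to settle
down. For linear solvers, temporal variation adds a computable covariance term,
whereas dependence on recent observations can create a bias beyond the root-$n$
scale. The results are local and keep the dimension fixed. For data dependent
schedules, the Gaussian approximation requires \eqref{eq:early}. For nonlinear
solvers, Wald regions also require a drift estimate satisfying
\eqref{eq:Ahat}, which we have constructed only in the linear case.

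\appendix
\section{Proofs}\label{app:proofs}
Stability gives $\sup_k\norm{K_k}\le C$. Put $\Delta_k=K_kA_k-I$. The definition
of $K_k$ gives $K_{k-1}=\eta_kI+K_k(I-\eta_kA_k)$. Also
$\eta_jA_j\Phi_{j,k+1}=\Phi_{j,k+1}-\Phi_{j+1,k+1}$. Therefore
\begin{equation}\label{eq:adj}
 K_k-K_{k-1}=\eta_k\Delta_k,\qquad \sum_{j>k}\eta_jA_j\Phi_{j,k+1}=I.
\end{equation}
For any sequence $z_k$, summation by parts gives
\begin{equation}\label{eq:abel}
 \Bigl\lVert\sum_{k\le n}\frac{z_k-z_{k+1}}{\eta_k}\Bigr\rVert
 \le C\Bigl(n^\alpha\norm{z_{n+1}}+\sum_{k\le n}k^{\alpha-1}\norm{z_k}\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}
\paragraph{Representation.}
By \eqref{eq:rec} and the recursion for $K_k$,
\[
 K_{k-1}u_k-K_ku_{k+1}=\eta_k\{u_k+K_k(\zeta_k+\rho_k)\}.
\]
Divide by $\eta_k$ and sum. Then \eqref{eq:abel} with $z_k=K_{k-1}u_k$ and
Assumption~\ref{a:state} give $X_n=-M_n+o_p(1)$.

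\paragraph{Predictable weights.}
For an exogenous schedule put $K_k^\circ=K_k$. For a delayed schedule put
\[
 N(k)=\max\{j:t_j\le t_k+c\log k\},\qquad
 K_k^\circ=\sum_{k<j\le N(k)}\eta_j\Phi_{j,k+1}.
\]
Then $N$ is nondecreasing, $N(k)\sim k$, $K_k^\circ$ is $\F_{k-1}$-measurable,
and $\norm{K_k-K_k^\circ}\le Ck^{-c\lambda}$. We show that the discarded tails
are negligible.

Let $y_m=\sum_{k\le m}\Phi_{m+1,k+1}\zeta_k$ and
$\zeta_{i:m}=\sum_{k=i}^m\zeta_k$. Summation by parts gives
\[
 y_m=\Phi_{m+1,1}\zeta_{1:m}+\sum_{i\le m}\eta_i\Phi_{m+1,i+1}A_i\zeta_{i:m}.
\]
We have $\norm{\zeta_{i:m}}_2^2\le C(m-i+1)\le C(t_{m+1}-t_i)/\eta_m$. The
bounds in \eqref{eq:stable} are deterministic, so $\norm{y_m}_2\le Cm^{\alpha/2}$
whatever the dependence between the schedule and the noise.

For $j\ge2$ let $\mu_j=\max\{k\le n:N(k)<j\}$. Exchanging sums,
\[
 \sum_{k\le n}(K_k-K_k^\circ)\zeta_k
 =\sum_{j\ge2}\eta_j\Phi_{j,\mu_j+1}y_{\mu_j}.
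\]
Here $t_j-t_{\mu_j}>c\log\mu_j$. For $j\le N(n)$ we have
$\mu_j<j\le N(\mu_j+1)$, so $\mu_j\asymp j$. For $j>N(n)$ we have $\mu_j=n$.
The $L^2$ norm of the last display is therefore at most
\[
 C\sum_{j\le N(n)}j^{-\alpha/2-c\lambda}+Cn^{\alpha/2-c\lambda}=o(\sqrt n),
\]
because $\alpha/2+c\lambda>1/2$.

In both cases, then, $M_n=n^{-1/2}\sum_{k\le n}K_k^\circ\zeta_k+o_p(1)$. The
sum is a martingale that satisfies the Lindeberg condition and has predictable
covariance $V_n+o_p(1)=O_p(1)$. Lenglart's inequality gives $M_n=O_p(1)$.

\paragraph{Gaussian approximation.}
Let $M_n'$ be the part of this martingale with $k>m_n$. Since
$\sum_{k\le m_n}\operatorname{tr}Q_k=o_p(n)$, we have $M_n'=M_n+o_p(1)$, and the
predictable covariance of $M_n'$ is $V_n^\circ+o_p(1)$.

Condition on $\F_{m_n}$. This fixes $V_n^\circ$ and preserves the martingale
property. Every subsequence has a further subsequence along which, almost
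surely, the covariance error and the Lindeberg sums tend to zero in conditional
probability. Fix such an outcome. Along any further subsequence on which
$V_n^\circ$ converges, the martingale central limit theorem with a deterministic
limiting covariance applies to the conditional laws
\citep[Corollary~3.1]{HH}. By compactness, for every $v\in E$ and $L>0$,
\[
 \mathbf 1\{\norm{V_n^\circ}\le L\}\,
 \bigl|\E(e^{i\langle v,M_n'\rangle}\mid\F_{m_n})
 -e^{-\langle v,V_n^\circ v\rangle/2}\bigr|\pto0.
\]
The sequence $V_n^\circ$ is tight and $\F_{m_n}$-measurable. Hence the joint
characteristic functions of $(X_n,V_n)$ and $(V_n^{1/2}Z,V_n)$ differ by
$o(1)$. Both sequences are tight, so they have the same limits along
subsequences. This proves \eqref{eq:clt}. The last two assertions follow by
continuous mapping along subsequences. \qed

\subsection{Proof of Theorem~\ref{t:input}}
For a finite integer interval $I$ and a sequence $Y$ in a normed space, write
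$Y_I=\sum_{k\in I}Y_k$ and
\[
 |Y|_I=\sup\Bigl(\sum_i\norm{Y_{I_i}}^2\Bigr)^{1/2},\qquad
 \Lambda_I=1+\lceil\log_2\#I\rceil.
\]
The supremum is over families of disjoint subintervals of $I$. This norm lies
between $(\sum_I\norm{Y_k}^2)^{1/2}$ and $\sum_I\norm{Y_k}$, and its square is
superadditive in $I$. Put $\partial Y_k=Y_{k+1}-Y_k$.

\begin{lemma}\label{l:var}
(i) If $\theta\ge1/2$ and $\norm{Y_{I'}}_2\le C(\#I')^\theta$ for all
subintervals $I'$ of $I$, then
$\norm{\,|Y|_I}_2\le\sqrt2\,C\Lambda_I(\#I)^\theta$.

(ii) Let $T_k$, $k\in I$, be linear maps, and let $I^-$ be $I$ without its last
point. Then
\[
 |TY|_I\le\Bigl(\max_{I}\norm{T_k}
 +\min\Bigl\{\Lambda_I|\partial T|_{I^-},\
 \sum_{I^-}\norm{\partial T_k}\Bigr\}\Bigr)|Y|_I.
\]
\end{lemma}
\begin{proof}
(i) Each subinterval is a disjoint union of at most $2\Lambda_I$ dyadic
subintervals of $I$. Hence $|Y|_I^2\le2\Lambda_I\sum_D\norm{Y_D}^2$, with the
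sum over all dyadic subintervals $D$. There are at most $\Lambda_I$ dyadic
lengths, and each contributes at most $C^2(\#I)^{2\theta}$ to the expectation
of that sum.

(ii) Fix a subinterval $I'$ and bisect it repeatedly down to singletons. Attach
the value $T_sY_D$ to a piece $D$ with left endpoint $s$. If the right half $D'$
of $D$ starts at $s'$, splitting $D$ changes the total by
$(T_{s'}-T_s)Y_{D'}$. By Cauchy--Schwarz, one generation changes the total by
at most $|\partial T|_{I^-}|Y|_{I'}$. There are at most $\Lambda_I$
generations, so
\[
 \norm{(TY)_{I'}}\le
 \bigl(\max_I\norm{T_k}+\Lambda_I|\partial T|_{I^-}\bigr)|Y|_{I'}.
\]
Summation by parts gives the same inequality with the other term in the
minimum. Square, sum over disjoint $I'$, and use superadditivity.
\end{proof}

\paragraph{Step 1: windows.}
We may assume $\delta\le\alpha/2$. Fix $\tau\in(0,1/2)$ and put
$k_{b+1}=k_b+\lceil\tau k_b^\alpha\rceil$ and $I_b=[k_b,k_{b+1})$. For $k_1$
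large enough,
\[
 \#I_b\le k_b^\alpha,\qquad
 \eta_0\tau/2\le\sum_{I_b}\eta_k\le2\eta_0\tau,\qquad
 k_b\asymp b^{1/(1-\alpha)}.
\]
With $\varepsilon_k=\zeta_k+\beta_k$, define
\[
 p_b=\Lambda_{I_b}|\eta\varepsilon|_{I_b},\qquad
 w_b=p_b+\Lambda_{I_b}|\eta J|_{I_b}.
\]
Lemma~\ref{l:var}, orthogonality of the $\zeta_k$, and \eqref{eq:block} give
\begin{equation}\label{eq:pw}
 \norm{p_b}_2\le Ck_b^{-\alpha/2}\log^2k_b,\qquad
 \norm{w_b}_2\le Ck_b^{-\delta}\log^2k_b.
\end{equation}
Since $2\delta>1-\alpha$, we have $\sum_b\E w_b^2<\infty$. Thus $w_b\to0$ almost
surely.

\paragraph{Step 2: one window.}
Taylor's formula for the $C^2$ update map gives $r_0>0$ and a Lipschitz
operator function $L$ with $L(0)=0$ that have the following property. If
$x_k\in U$, $\norm{u_k}\le r_0$ and $\eta_k\norm{D_k}\le r_0$, then
$x_{k+1}\in U$ and
\begin{equation}\label{eq:chart}
 u_{k+1}=u_k-\eta_k\{I+L(u_k)\}D_k+O(\eta_k^2\norm{D_k}^2).
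\end{equation}
Let $0<w\le r\le1$ be small. In this step and the next, the constants
$C,C_1,C_2$ do not depend on $\tau$, $r$ or $w$.

Suppose $w_b\le w$, and that $x_k\in U$ and $\norm{u_k}\le r$ for all $k$ in
$I'=[s,t)\subset I_b$. Then $\eta_k\norm{D_k}\le Cr\le r_0$, so \eqref{eq:chart}
holds on $I'$. Define
\[
 \chi_k=\partial u_k+\eta_k(A_ku_k+\varepsilon_k),\qquad
 \Gamma=\norm{u_s}+|\partial u|_{I'}.
\]
Then $\norm{u_k}\le\Gamma$ for $s\le k\le t$, and on $I'$
\[
 \chi_k=-\eta_kL(u_k)\varepsilon_k-\eta_k\{I+L(u_k)\}J_ku_k
 +O\bigl(\eta_k\norm{u_k}^{1+\gamma}+\eta_k^2\norm{D_k}^2\bigr).
\]
In the first two terms, $\eta_k\varepsilon_k$ and $\eta_kJ_k$ are acted on by
linear maps that are Lipschitz in $u_k$ and vanish at zero.
Lemma~\ref{l:var}(ii) bounds these terms by $Cw_b\Gamma$ in $|\cdot|_{I'}$. Also
$\sum_{I'}\eta_k^2\norm{D_k}^2\le C\{p_b^2+\min(r,\Gamma)^2\}$. Hence
\begin{equation}\label{eq:chi}
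 |\chi|_{I'}\le C\{w_b\Gamma+p_b^2+\min(r,\Gamma)^{1+\gamma}\}.
\end{equation}
It follows that $\Gamma\le\norm{u_s}+Cp_b+C(\tau+w+r^\gamma)\Gamma$. For small
$\tau$ and $r$ we obtain
\begin{equation}\label{eq:Gamma}
 \Gamma\le2\norm{u_s}+C_1p_b.
\end{equation}
If $\norm{u_s}\le r/4$ and $C_1w\le r/2$, this gives $\norm{u_t}\le r$. By
induction on $t$, \eqref{eq:chi} and \eqref{eq:Gamma} then hold up to
$t=k_{b+1}$.

\paragraph{Step 3: successive windows.}
Define $\norm v_{(k)}=\sup_{j\ge k}e^{\lambda(t_j-t_k)}\norm{\Phi_{j,k}v}$. Then
\[
 \norm v\le\norm v_{(k)}\le C_0\norm v,\qquad
 \norm{\Phi_{j,k}v}_{(j)}\le e^{-\lambda(t_j-t_k)}\norm v_{(k)}.
\]
Let $z_b=\norm{u_{k_b}}_{(k_b)}$. Suppose $x_{k_b}\in U$, $z_b\le r/4$ and
$w_b\le w$. We have
\[
 u_{k_{b+1}}=\Phi_{k_{b+1},k_b}u_{k_b}
 +\sum_{k\in I_b}\Phi_{k_{b+1},k+1}(\chi_k-\eta_k\varepsilon_k).
\]
The weights in the sum have bounded norm and bounded total variation.
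Lemma~\ref{l:var}(ii), \eqref{eq:chi} and \eqref{eq:Gamma} therefore give
\[
 z_{b+1}\le qz_b+C_2p_b,\qquad q=e^{-\lambda\eta_0\tau/2}+Cr^\gamma.
\]
Fix $\tau$, and then fix $r$ so that $q<1$. Finally choose $w$ so that
$C_2w\le(1-q)r/4$ and $C_0C_1w\le r/8$. The bound $z_b\le r/4$ then passes from
one window to the next.

Let $U_\star=R_{x_\star}(\{u:\norm u<r/(16C_0)\})$. Almost surely on
$\Omega_\star$, the trajectory visits $U_\star$ in some window $I_{b_0-1}$ such
that $w_b\le w$ for all $b\ge b_0-1$. By \eqref{eq:Gamma}, $z_{b_0}\le r/4$.
Write $\Gamma_b$ for the value of $\Gamma$ on $I_b$. For all $b\ge b_0$,
\begin{equation}\label{eq:path}
 \Gamma_b\le C(q^{b-b_0}+\bar p_b),\qquad \bar p_b=\sum_{i\le b}q^{b-i}p_i.
\end{equation}
Since $p_b\to0$, it follows that $x_k\to x_\star$.

\paragraph{Step 4: accumulated terms.}
Assume $\PP(\Omega_\star)=1$. Because $k_b$ grows polynomially, $\bar p_b$ obeys
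the same bound as $p_b$ in \eqref{eq:pw}. For the same reason, the term
$q^{b-b_0}$ in \eqref{eq:path} contributes an almost surely finite amount to
each sum below, as do the indices before $k_{b_0}$. Markov's inequality gives
\[
 n^\alpha\norm{u_{n+1}}+\sum_{k\le n}k^{\alpha-1}\norm{u_k}
 =O_p(n^{\alpha/2}\log^2n),\qquad
 \sum_{k\le n}\norm{u_k}^2=O_p(n^{1-\alpha}\log^4n).
\]
Both are $o_p(\sqrt n)$. Expand $R_a^{-1}\circ R_{x_\star}$ and its inverse to
second order. This shows that $R_{x_\star}^{-1}(\bar x_n)$ differs from
$n^{-1}\sum_{k\le n}u_k$ by $O\{n^{-1}(1+\sum_{k\le n}\norm{u_k}^2)\}$ almost
surely. Assumption~\ref{a:state} follows.

Finally, $\rho_k=\beta_k-\chi_k/\eta_k$. By \eqref{eq:adj}, the norm and the
total variation of $K_k/\eta_k$ on $I_b$ are $O(k_b^\alpha)=O(\#I_b)$. By
Lemma~\ref{l:var}(ii) and \eqref{eq:chi}, the sum of $K_k\chi_k/\eta_k$ over
any initial segment of $I_b$, $b\ge b_0$, has norm at most
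\[
 C\,\#I_b\,(w_b\Gamma_b+p_b^2+\Gamma_b^{1+\gamma}).
\]
Insert \eqref{eq:path} and use \eqref{eq:pw} with H\"older's inequality:
\[
 \sum_{k\le n}\frac{K_k\chi_k}{\eta_k}
 =O_p\Bigl(\log^4n\sum_{k\le n}
 \{k^{-\delta-\alpha/2}+k^{-\alpha(1+\gamma)/2}\}\Bigr)=o_p(\sqrt n).
\]
This proves the formula for $b_n$. \qed

\subsection{Proof of Theorem~\ref{t:cov}}
Iterating \eqref{eq:track} gives
\[
 \widehat V_n=\frac1n\sum_{k\le n}\widehat K_{k,n}D_kD_k^*\widehat K_{k,n}^*,
 \qquad \widehat K_{k,n}=\eta_k\sum_{k<j\le n}\widehat\Phi_{j,k+1},
\]
where $\widehat\Phi$ is formed from $\widehat A$. Fix an outcome satisfying
\eqref{eq:Ahat}. We have
\[
 \widehat\Phi_{j,k}-\Phi_{j,k}
 =-\sum_{k\le i<j}\Phi_{j,i+1}\,\eta_i(\widehat A_i-A_i)\,\widehat\Phi_{i,k}.
\]
For fixed $T$ and $t_j-t_k\le T$, the two outer factors are bounded and have
bounded variation in $i$. Summation by parts and \eqref{eq:Ahat} show that the
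difference tends to zero as $k\to\infty$, uniformly over such $j$.

For large $T$, products over late stretches of clock length between $T-1$ and
$T$ therefore have norm at most $1/2$. Multiplying them gives
$\norm{\widehat\Phi_{j,k}}\le C'e^{-\lambda'(t_j-t_k)}$, with $\lambda'>0$ and
$C'$ depending on the outcome. Moreover,
$0\le\log(\eta_k/\eta_j)\le Ck^{\alpha-1}(t_j-t_k)$. Truncate the sums defining
the two kernels at clock length $T$, and then let $T$ grow. This gives, for
every $\epsilon>0$,
\[
 \sup_{n}\max_{k\le n}\norm{\widehat K_{k,n}}<\infty,\qquad
 \max_{\epsilon n\le k\le(1-\epsilon)n}\norm{\widehat K_{k,n}-K_k}\to0.
\]

Since $u_k\to0$ almost surely and $\sup_k\norm{J_k}_2<\infty$, the hypothesis
on $\beta_k$ gives $n^{-1}\sum_{k\le n}\norm{D_k-\zeta_k}^2\pto0$. The indices
outside $[\epsilon n,(1-\epsilon)n]$ contribute at most $C\epsilon+o(1)$ to
$n^{-1}\sum\E\norm{\zeta_k}^2$. Hence
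\[
 \widehat V_n=\frac1n\sum_{k\le n}(K_k^\circ\zeta_k)(K_k^\circ\zeta_k)^*+o_p(1).
\]
For a martingale array with tight predictable variation and the conditional
Lindeberg property, realized and predictable variations differ by $o_p(1)$
\citep[Theorem~2.23]{HH}. By polarization, $\widehat V_n-V_n\pto0$.

In frame coordinates,
$R_{\bar x_n}^{-1}(x_\star)=-R_{x_\star}^{-1}(\bar x_n)
+O(\norm{R_{x_\star}^{-1}(\bar x_n)}^2)$.
Theorem~\ref{t:main} now gives \eqref{eq:wald}. \qed

\subsection{Proof of Theorem~\ref{t:infl}}
Write $V=\Vs$. Since $K_k$ is bounded, \eqref{eq:Q} lets us replace $Q_k$ by
$A_kVA_k^*+W_k$ in $V_n$.

(i) We have $K_kA_kVA_k^*K_k^*=(I+\Delta_k)V(I+\Delta_k)^*$. By \eqref{eq:adj}
and \eqref{eq:abel}, $\sum_{k\le n}\Delta_k=O(n^\alpha)$. The cross terms thus
vanish on averaging.

(ii) By (i) and boundedness, $V_n\pto V$ if and only if the Ces\`aro means of
$\norm{\Delta_k}$ and $\norm{K_kW_kK_k^*}$ tend to zero in probability.

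For sufficiency, put $\Delta_k'=A_kK_k-I$. By \eqref{eq:adj},
$\Delta_k'=\sum_{j>k}\eta_j(A_k-A_j)\Phi_{j,k+1}$, so
$\norm{\Delta_k'}\le C\omega_k$. If $\norm{\Delta_k'}\le1/2$, then
$A_k^{-1}=K_k(I+\Delta_k')^{-1}$ is bounded and
$\Delta_k=A_k^{-1}\Delta_k'A_k$. Otherwise we use boundedness of $\Delta_k$. In
both cases $\norm{\Delta_k}\le C\omega_k$.

For necessity, note that $K_k^{-1}=A_k(I+\Delta_k)^{-1}$ is bounded when
$\norm{\Delta_k}\le1/2$. The same distinction of cases gives
$\norm{W_k}\le C(\norm{K_kW_kK_k^*}+\norm{\Delta_k})$. Applied to the identity
$K_k(A_j-A_k)=\Delta_j-\Delta_k-(K_j-K_k)A_j$, it also gives
\[
 \norm{A_j-A_k}\le C\Bigl(\norm{\Delta_j}+\norm{\Delta_k}
 +\sum_{k<i\le j}\eta_i\norm{\Delta_i}\Bigr).
\]
Hence
$\omega_k\le C\norm{\Delta_k}
+C\sum_{j>k}\eta_je^{-\lambda(t_j-t_k)}\norm{\Delta_j}$.
Sum over $k$ and use $\eta_j\le\eta_k$:
\[
 \frac1n\sum_{k\le n}\omega_k
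 \le\frac Cn\sum_{j\le2n}\norm{\Delta_j}+Ce^{-\lambda(t_{2n}-t_n)}\pto0.
\]

(iii) Put $p=1-\vartheta^2$. Condition \eqref{eq:acc} says that
$A_kVA_k^*+W_k\preceq A_kV+VA_k^*-pV$. With
$\Xi_k=\Delta_kVK_k^*+K_kV\Delta_k^*$, it follows that
\begin{align*}
 K_k(A_kVA_k^*+W_k)K_k^*
 &\preceq\Xi_k+VK_k^*+K_kV-pK_kVK_k^*\\
 &=\Xi_k+p^{-1}V-p(K_k-p^{-1}I)V(K_k-p^{-1}I)^*\\
 &\preceq\Xi_k+p^{-1}V.
\end{align*}
By \eqref{eq:adj},
\[
 \Xi_k=\eta_k^{-1}(K_kVK_k^*-K_{k-1}VK_{k-1}^*)+\eta_k\Delta_kV\Delta_k^*.
\]
Thus \eqref{eq:abel} gives $\sum_{k\le n}\Xi_k=O(n^\alpha+n^{1-\alpha})=o(n)$,
which proves the bound.

For equality, use a fresh solver equal to $H^{-1}$ with probability $p$ and to
zero otherwise. Then $A_k=pI$ and $W_k=p(1-p)V$. Condition \eqref{eq:acc} is an
equality, and $V_n\pto V/p$. \qed

\subsection{Verification for solvers}
\begin{proof}[Proof of Proposition~\ref{p:linear}]
On $\{x_k\in U\}$, independence and \eqref{eq:score} give
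$\E(D_k\mid\F_{k-1})=\Pi_kHu_k+O(\norm{u_k}^{1+\gamma})$. Take $J_k=\Pi_kH-A_k$.
Then \eqref{eq:block} holds, because
$\ell k^{-\delta}\le\ell^{1-\delta/\alpha}$ for $\ell\le k^\alpha$.

On the same event,
$\E(\norm{\zeta_k-P_k\xi_k}^2\mid\F_{k-1})\le C\norm{u_k}^2$, and off it
$\zeta_k=0$. So $\zeta_k$ is bounded in $L^2$. If $\PP(\Omega_\star)=1$,
Theorem~\ref{t:input} gives $x_k\to x_\star$. The Lindeberg condition follows
from $\norm{P_k\xi_k}\le C\norm{\xi_k}$. Also
$Q_k=\Pi_kS\Pi_k^*+W_k+o(1)$ almost surely, which gives \eqref{eq:Q}.

Finally,
\[
 \widehat A_k-A_k=P_k(\widehat H_k-H)+(P_k-\Pi_k)H+J_k.
\]
The first term tends to zero. The second is a bounded martingale difference, so
it satisfies the bound on $J$ in \eqref{eq:block} with $\delta=\alpha/2$. By
Step 1 of the proof of Theorem~\ref{t:input}, the $\eta$-weighted sums of the
last two terms within a window tend to zero almost surely. An interval
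$[k,k+k^\alpha]$ meets a bounded number of windows, so \eqref{eq:Ahat} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:any}]
Proposition~\ref{p:linear} applies with $\Pi_k=P_k$ and $W_k=0$. Condition
\eqref{eq:early} holds with $m_n=0$ and
$V_n^\circ=n^{-1}\sum K_kA_k\Vs A_k^*K_k^*$. Theorem~\ref{t:infl}(i) gives
$V_n^{-1}=O_p(1)$. Now apply Theorems~\ref{t:main}, \ref{t:input}
and~\ref{t:cov}.

For stability, conjugate by $H^{1/2}$, which makes each $A_i$ positive
semidefinite. Let $v_i=\Phi_{i,k}v_k$ on a late stretch $[k,j)$ of clock length
in $[T,T+1]$, and put $\mathcal D=\sum_{k\le i<j}\eta_i\langle v_i,A_iv_i\rangle$.
Once $\eta_i\norm{A_i}\le1$, we have $\norm{v_j}^2\le\norm{v_k}^2-\mathcal D$.
Cauchy--Schwarz gives $\norm{v_i-v_k}^2\le C\mathcal D$. The excitation
condition then gives
\[
 \norm{v_k}^2\le C\sum_{k\le i<j}\eta_i\langle v_k,A_iv_k\rangle\le C'\mathcal D.
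\]
Each late stretch therefore contracts by a fixed factor, and \eqref{eq:stable}
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nonlinear}]
Integrate $\Sol_k$ and $\Sol_k\Sol_k^*$ against $f_{u_k}$ and use
\eqref{eq:density}. On $\{x_k\in U\}$ this gives
\[
 \E(D_k\mid\F_{k-1})=A_ku_k+O(\norm{u_k}^{1+\gamma}),\qquad
 Q_k=\int\Sol_k\Sol_k^*f_0+O(\norm{u_k}).
\]
So Theorem~\ref{t:input} applies. We have
$\norm{\zeta_k}\le C(1+\norm{g_k(u_k)})$, and tail second moments under $f_u$
and $f_0$ differ by $O(\norm u)$. Since $u_k\to0$, Assumption~\ref{a:noise}
holds, and \eqref{eq:rep} follows.

(i) For $\F_0$-measurable solvers, \eqref{eq:early} holds with $m_n=0$. For
convergent solvers, $A_k$ and $Q_k$ converge by dominated convergence. Then
$\omega_k\to0$, so $A_kK_k\to I$ by \eqref{eq:adj}. As $K_k$ is bounded, it
converges to the inverse of $\lim A_k$. Hence $V_n$ converges almost surely,
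which implies \eqref{eq:early}.

(ii) Here $\dot f(g)=f_0(g)H^*S^{-1}g$, so
$A_kH^{-1}=\{\int\Sol_k(g)g^*f_0(g)\,dg\}S^{-1}$. The residual
$\Sol_k(\xi_k)-A_kH^{-1}\xi_k$ is therefore conditionally uncorrelated with
$\xi_k$. Both assertions follow on taking $W_k$ to be its conditional
covariance.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sharp}}
Since $\langle u,P_ku\rangle\ge\norm u^2/2$,
\[
 \E\norm{u_{k+1}}^2\le(1-\eta_k+C\eta_k^2)\E\norm{u_k}^2+C\eta_k^2.
\]
Hence $\E\norm{u_k}^2=O(\eta_k)$. Apply \eqref{eq:rep} with $A_k=I$,
$\zeta_k=P_k\xi_k$ and $\rho_k=\epsilon_kv_ke_2$. It remains to show that
$n^{-1/2}\sum_{k\le n}\epsilon_kv_k\pto\infty$.

The first coordinate satisfies $v_{k+1}=(1-\eta_k)v_k-\eta_k\xi_{k,1}$. It is a
centered Gaussian Markov chain with variance of exact order $\eta_k$. Since
$t_k-t_{m(k)}\le c\log k$ and $\sum\eta_i^2<\infty$,
\[
 \E\epsilon_kv_k=k^{-\delta}\,\E|v_{m(k)}|\prod_{m(k)\le i<k}(1-\eta_i)
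 \ge C^{-1}k^{-\delta-c-\alpha/2}.
\]
The mean of $\sum_{k\le n}\epsilon_kv_k$ is thus at least
$C^{-1}n^{1-\delta-c-\alpha/2}$, and this exponent exceeds $1/2$.

For $k\le j\le n$ we claim that
\[
 |\operatorname{Cov}(\epsilon_kv_k,\epsilon_jv_j)|
 \le C\eta_k\min\{1,n^ce^{-(t_j-t_k)}\}.
\]
Cauchy--Schwarz gives the bound $C\eta_k$. This suffices when $m(j)<k$, because
then $t_j-t_k\le c\log n$.

Suppose $m(j)\ge k$. By the Markov property, the covariance is unchanged when
the two variables are replaced by their conditional expectations given $v_k$
and $v_{m(j)}$, respectively. The correlation between functions of two jointly
normal variables is at most the absolute correlation of those variables
\citep{Gebelein}. Here the latter is at most
$C(\eta_k/\eta_{m(j)})^{1/2}e^{-(t_{m(j)}-t_k)}$. The claim follows from
$\eta_j\le\eta_{m(j)}$ and $t_{m(j)}\ge t_j-c\log n$.

Summing over $k$ and then over $j$ gives
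$\operatorname{Var}(\sum_{k\le n}\epsilon_kv_k)=O(n\log n)$. Chebyshev's
inequality completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[An and Huo(2026)]{AH} S.~An and X.~Huo. When does dynamic
preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold.
arXiv:2604.23498, 2026.
\bibitem[Anderson(1977)]{Anderson} B.~D.~O. Anderson. Exponential stability of
linear equations arising in adaptive identification. \emph{IEEE Trans.
Automat. Control}, 22, 1977.
\bibitem[Borkar et~al.(2021)]{BCDKM} V.~Borkar, S.~Chen, A.~Devraj,
I.~Kontoyiannis and S.~Meyn. The ODE method for asymptotic statistics in
stochastic approximation and reinforcement learning. arXiv:2110.14427, 2021.
\bibitem[Chang et~al.(2026a)]{CHJQ} X.~Chang, Q.~Hu, Y.~Jiang and N.~Qiao.
Riemannian Newton methods with statistical inference. arXiv preprint, November
2026.
\bibitem[Chang et~al.(2026b)]{CHL} X.~Chang, Q.~Hu and Y.~Liu. Self-normalized
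inference from Riemannian stochastic gradient paths. arXiv:2611.01035, 2026.
\bibitem[Du et~al.(2026)]{DRDN} X.~Du, E.~Rebrova, M.~Derezi\'nski and S.~Na.
Inference for Newton methods with accelerated sketch-and-project via random
scaling. arXiv:2609.12421, 2026.
\bibitem[Fort(2015)]{Fort} G.~Fort. Central limit theorems for stochastic
approximation with controlled Markov chain dynamics. \emph{ESAIM Probab.
Stat.}, 19, 2015.
\bibitem[Gebelein(1941)]{Gebelein} H.~Gebelein. Das statistische Problem der
Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der
Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21, 1941.
\bibitem[Gower and Richt\'arik(2015)]{GR} R.~M. Gower and P.~Richt\'arik.
Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal.
Appl.}, 36, 2015.
\bibitem[Guan et~al.(2026)]{GJN} J.~Guan, L.~Jiang and S.~Na. Online covariance
estimation for averaged stochastic gradient descent on Riemannian manifolds.
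arXiv:2610.33419, 2026.
\bibitem[Hall and Heyde(1980)]{HH} P.~Hall and C.~C. Heyde. \emph{Martingale
Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Kushner and Clark(1978)]{KC} H.~J. Kushner and D.~S. Clark.
\emph{Stochastic Approximation Methods for Constrained and Unconstrained
Systems}. Springer, 1978.
\bibitem[Lewko and Lewko(2012)]{LL} A.~Lewko and M.~Lewko. Estimates for the
square variation of partial sums of Fourier series and their rearrangements.
\emph{J. Funct. Anal.}, 262, 2012.
\bibitem[Polyak and Juditsky(1992)]{PJ} B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control
Optim.}, 30, 1992.
\bibitem[Robbins and Siegmund(1971)]{RS} H.~Robbins and D.~Siegmund. A
convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
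\bibitem[Tripuraneni et~al.(2018)]{TFBJ} N.~Tripuraneni, N.~Flammarion, F.~Bach
and M.~I. Jordan. Averaging stochastic gradient descent on Riemannian
manifolds. In \emph{Conference on Learning Theory}, 2018.
\bibitem[Wang et~al.(2026)]{WYN} H.~Wang, J.~Ye and S.~Na. A free lunch:
gradient averaging achieves optimal statistical efficiency in Newton sketch.
arXiv:2611.23671, 2026.
\bibitem[Young(1936)]{Young} L.~C. Young. An inequality of the H\"older type,
connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\end{thebibliography}
\end{document}
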